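\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\indic}{\mathbf{1}}
\renewcommand{\epsilon}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}

\title{The Koml\'os--Major--Tusn\'ady approximation for log-concave lattice bridges conditioned to stay between two barriers}
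\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a random walk bridge of length $n$, with centered log-concave lattice steps, conditioned to stay between two barriers. If the barriers are $\frac12$-H\"older and the endpoint is $O(\sqrt n)$, we couple it with the Brownian bridge conditioned on the same barriers, with an error $O(\log n)$. The constant does not depend on the probability of the conditioning event, which may be exponentially small. We also treat arbitrary barriers prescribed at integer times, provided that one trajectory between them has L\'evy's modulus of continuity. The error is then $O(\log n)$ if the third moment of the steps vanishes, and $O(\log^2 n)$ otherwise.
\end{abstract}

\section{Introduction}

Strong approximation is the usual way to transfer an estimate from Brownian motion to a random walk. Koml\'os, Major and Tusn\'ady \cite{KMT} coupled $n$ steps of a walk having exponential moments with a Brownian motion, up to an error $O(\log n)$, and did the same for the empirical process. For the walk conditioned on its endpoint, this error was obtained in \cite{LTF,Cha} for Rademacher steps, and by Dimitrov and Wu \cite{DW} for a large class of steps.

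Decreusefond and Jacquet \cite{DJ} take another route to conditioned walks. They start from a rate for the free walk \cite{CD} and carry it through the Radon--Nikodym derivative of the conditioning. For the Rademacher bridge and the empirical process, this bounds the Fortet--Mourier distance by $Cn^{-1/18}\log n$, and the singularity of the derivative is paid for in the exponent. In these two examples the couplings above already give $Cn^{-1/2}\log n$. The question behind \cite{DJ} is however more general: must the rate deteriorate when the conditioning becomes singular?

The main case of this question is that of a walk which has to stay between two barriers. It arises for instance in entropic repulsion and in Gibbsian line ensembles \cite{CH}. For a flat floor, convergence of the bridge is proved in \cite{CC}. Berry--Esseen bounds are known for the endpoint of a walk above a flat floor \cite{DTW} and for the probability of staying between Lipschitz barriers \cite{Nag}. When strong approximation is used in such problems, as in \cite{IVW,BCD}, the free processes are coupled first and the conditioning is imposed afterwards. This traps the probability of the event between two Brownian probabilities, with barriers moved by $\pm\log n$, and it identifies the conditional law only if these two probabilities are close. For a strip of width $w\gg\log n$, their ratio is about $\exp(cn\log n/w^3)$. The comparison therefore breaks down for $w\le n^{1/3}$.

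We show that, for log-concave lattice steps and $\frac12$-H\"older barriers, the conditioning costs nothing. The two \emph{conditioned} bridges can be coupled within $O(\log n)$, uniformly in the barriers. When the third moment vanishes, no regularity of the barriers is needed, as long as they leave room for one trajectory with L\'evy's modulus. To our knowledge, no strong approximation with such a uniformity was known, even for the simple random walk.

The idea is to compare forces instead of probabilities. By the force we mean the logarithmic derivative, with respect to an endpoint, of the probability that a bridge respects the barriers. We prove by induction on dyadic blocks that the force felt by the walk is at most the force felt by a Brownian bridge whose two barriers are both raised. Every error made in the induction is absorbed by raising them a little more. This is possible because of a Gaussian inequality, Lemma \ref{l:force}(iii): the force exerted by hard barriers is controlled by its own derivative under a vertical shift. Errors then add up over the $\log n$ scales, and not over the contacts with the barriers.

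The dyadic quantile coupling is that of \cite{KMT}, and the use of a quadratic term in the endpoint to close an induction comes from \cite{LTF,DW}. The reflected dynamics used for Lemma \ref{l:force} is a standard tool for interfaces above a wall \cite{FO}.

Section \ref{s:main} contains the two main theorems and a corollary for the Fortet--Mourier distance. Both theorems are deduced from one general statement, given in Section \ref{s:strategy} together with the definition of the forces. Section \ref{s:proofs} is devoted to the proofs.

\section{Main results}\label{s:main}

Throughout, $\L$ is a distribution on a lattice $b_0+h\Z$, with mean $0$ and variance $1$. We assume that it is \emph{log-concave}: its support consists of consecutive lattice points, and its mass function satisfies $p(x)^2\ge p(x-h)p(x+h)$. Such a law has exponential moments near the origin. The Rademacher distribution and the standardized Poisson, binomial and geometric distributions are examples. We set
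\[
\kappa=\big|\E[X^3]\big|,\qquad X\sim\L .
\]

\begin{definition}
Let $n\ge2$ and $y\in\R$. A \emph{corridor} is a pair of functions $f<g$ from $[0,n]$ to $[-\infty,\infty]$, with $f$ upper and $g$ lower semicontinuous, which contains a trajectory. By a \emph{trajectory} in the corridor we mean a path $\pi$ that the walk follows with positive probability, such that $\pi(0)=0$, $\pi(n)=y$ and
\[
f(k)<\pi(k)<g(k),\qquad k=0,\dots,n.
\]
We denote by $S$ the linearly interpolated walk conditioned to be such a trajectory. We denote by $B$ the Brownian bridge from $(0,0)$ to $(n,y)$ conditioned on $f<B<g$ on $[0,n]$.
\end{definition}

The Brownian event is open and nonempty, so it has positive probability. Our first theorem deals with H\"older barriers.

\begin{theorem}\label{t:holder}
There is a constant $C$, depending only on $\L$, with the following property. Let $K\ge1$, $|y|\le K\sqrt n$, and let $(f,g)$ be a corridor in which each barrier is either identically infinite or $\frac12$-H\"older with constant $K$. Then for every $x\ge0$ there is a coupling such that
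\[
\P\Big(\|S-B\|_\infty>C(K^2\log n+x)\Big)\le e^{-x}.
\]
\end{theorem}

This covers flat floors, square-root boundaries and strips of any width. In the second theorem, the values of the barriers at integer times are arbitrary. They may oscillate, be infinite at some times and pin the walk at others.

\begin{theorem}\label{t:rough}
There is a constant $C$, depending only on $\L$, with the following property. Let $(f,g)$ be a corridor such that, between consecutive integers, $f$ is at most and $g$ is at least its own linear interpolation (an interpolation being infinite if one of the two values is). Let $x\ge\log n$, and assume that the corridor contains a trajectory $\pi$ with
\begin{equation}\label{e:levy}
|\pi(k)-\pi(l)|\le\sqrt{x|k-l|}+x,\qquad 0\le k,l\le n.
\end{equation}
Then there is a coupling such that
\[
\P\Big(\|S-B\|_\infty>Cx(1+\kappa\log n)\Big)\le e^{-x}.
\]
\end{theorem}

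With $x$ of order $\log n$, condition \eqref{e:levy} is L\'evy's modulus, which a typical path of the free walk satisfies. For instance, consider a Rademacher bridge conditioned to stay weakly above a typical realization of an independent one. It is within $O(\log n)$ of a Brownian bridge conditioned to stay above that realization minus one.

We now return to the scaling of \cite{DJ}. The Fortet--Mourier distance $\dist_{F.M.}(\mu,\nu)$ is the supremum of $\int F\d\mu-\int F\d\nu$ over the $1$-Lipschitz functions $F$ on $\mathcal C([0,1],\R)$ with $|F|\le1$.

\begin{corollary}\label{c:FM}
Under the assumptions of Theorem \ref{t:holder}, the laws $\mu_n$ and $\nu_n$ of $n^{-1/2}S(n\,\cdot)$ and $n^{-1/2}B(n\,\cdot)$ satisfy
\[
\dist_{F.M.}(\mu_n,\nu_n)\le CK^2\,\frac{\log n}{\sqrt n}.
\]
\end{corollary}

Diffusive scaling preserves the constant $K$. Moreover, the uniform empirical process $b_n$, interpolated between the points $k/n$, is the rescaled bridge of a walk with centered Poisson steps (see \cite{DJ}). Hence $b_n$ conditioned on $\|b_n\|_\infty<\epsilon$ is at distance $O(n^{-1/2}\log n)$ from the Brownian bridge conditioned in the same way, uniformly in $\epsilon>0$.

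\begin{remark}
The order $\log n$ cannot be improved, by the classical argument of \cite{ER}. Take Rademacher steps, $y=0$, no barrier, and $k=\lfloor\frac12\log n\rfloor$. The increments of $S$ over $k$ steps are at most $k$, while the largest increment of $B$ is $(1+o(1))\log n$ in probability. Any coupling thus has an error at least $(\frac14-o(1))\log n$.

Some condition such as \eqref{e:levy} is also needed. A floor of height $n/4$ at time $n/2$ forces the Rademacher walk to have slope $\frac12$, and its fluctuations then have $\frac34$ of the Brownian variance. We do not know whether the term $\kappa\log n$ in Theorem \ref{t:rough}, or the log-concavity of $\L$, can be removed.
\end{remark}

\section{General strategy}\label{s:strategy}

\subsection{Definitions and notations}

Let $p_m$ be the mass function of a sum of $m$ steps. Let $I=[s,t]$ have integer ends and length $m\ge2$, and let $a,b\in\R$. The \emph{chord} $\ell$ is the affine function with $\ell(s)=a$ and $\ell(t)=b$.

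If $a$ and $b$ belong to the lattices of times $s$ and $t$, let $w_I(a,b)$ be the probability that the walk bridge from $(s,a)$ to $(t,b)$ lies in $(f(k),g(k))$ at every integer $k\in(s,t)$. For $c\in\R$, let $W_{I,c}(a,b)$ be the probability that the Brownian bridge lies in $(f(k)+c,g(k)+c)$ at the same times. Let $\Q_{I,c}^{a,b}$ be its law conditioned on this event.

\begin{definition}
The \emph{forces} at the left endpoint are
\[
\alpha_I(a,b)=\frac1h\log\frac{w_I(a+h,b)}{w_I(a,b)},\qquad
\beta_{I,c}(a,b)=\partial_a\log W_{I,c}(a,b).
\]
The forces $\alpha_I^*$ and $\beta^*_{I,c}$ at the right endpoint are obtained by varying $b$ instead of $a$.
\end{definition}

All the forces vanish in the absence of barriers. Let $\mu_k(c)$ be the mean of $\omega(s+k)-\ell(s+k)$ when $\omega$ has law $\Q^{a,b}_{I,c}$. Differentiating the Gaussian density gives
\begin{equation}\label{e:forcemean}
\beta_{I,c}(a,b)=\mu_1(c).
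\end{equation}

\subsection{General result}

\begin{theorem}\label{t:general}
There are constants $C$ and $D$, depending only on $\L$, with the following property. Let $K\ge1$ and
\begin{equation}\label{e:L}
L\ge D\,(\log n+K^2+\kappa K^2\log n).
\end{equation}
Let $|y|\le K\sqrt{n\vee L}$, and let $(f,g)$ be a corridor such that, for every real $t$ and every integer $k$ in $[0,n]$,
\begin{equation}\label{e:reg}
f(t)\le f(k)+K\sqrt{|t-k|\vee L},\qquad g(t)\ge g(k)-K\sqrt{|t-k|\vee L}.
\end{equation}
Then there is a coupling such that $\P(\|S-B\|_\infty>CL)\le e^{-L/C}$.
\end{theorem}

The core of the proof is the inequality $\alpha_I\le\beta_{I,c}$, up to a negligible term, for a shift $c$ of order $L$. If it holds for the two halves of $I$, then the midpoint of the walk is essentially dominated by the midpoint under $\Q_{I,c}^{a,b}$. This domination serves twice. It yields the inequality for $I$ itself, and it controls the quantile coupling.

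\section{Proofs}\label{s:proofs}

The letter $C$, and the constants in $O(\cdot)$, depend only on $\L$ and may change from line to line.

\subsection{Proof of Theorem \ref{t:general}}

We use two classical facts. The first is \emph{monotonicity}. A bridge with log-concave or Gaussian steps, conditioned to lie in given intervals at given times, increases stochastically when its endpoints or the ends of the intervals are raised. This is the Holley inequality, in the form given in \cite{KR}. It extends to Brownian bridges between semicontinuous barriers by approximation with finitely many times; see also \cite{CH}. In addition, the kernel $(a,b)\mapsto p_m(b-a)w_I(a,b)$ is totally positive of order two, as a product of such kernels.

The second is the saddlepoint expansion \cite{Dan,Jen}. Let $\Lambda^*$ be the Cram\'er transform of $\L$. There are $\epsilon_0>0$ and smooth functions $A_0,A_1$ such that, uniformly over the lattice points $|x|\le\epsilon_0m$,
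\begin{equation}\label{e:saddle}
\log p_m(x)=-m\Lambda^*(x/m)-\tfrac12\log m+A_0(x/m)+m^{-1}A_1(x/m)+O(m^{-2}).
\end{equation}
Note that $(\Lambda^*)''(v)=1+O(\kappa|v|+v^2)$.

We state five lemmas and deduce the theorem from them. The lemmas are proved afterwards.

\begin{lemma}\label{l:conf}
There is $C_1\ge1$ such that the following holds. Consider a walk bridge or a Brownian bridge on an interval of length $m\ge1$, conditioned to stay between any two barriers. Let $\ell$ be an affine function with slope in $[-\epsilon_0,\epsilon_0]$, which lies above the lower barrier and above both endpoints. Then, for $x\ge1$, the path exceeds $\ell+C_1(\sqrt{xm}+x)$ somewhere with probability at most $e^{-x}$. The symmetric statement holds for lower bounds.
\end{lemma}

\paragraph{Blocks.}
Let $A$ be a large constant. Until the last line of the proof of the theorem, the constants $C$ do not depend on $A$ or $D$. We choose $A$ after them, and $D$ last. Put
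\[
R_m=3C_1\sqrt{Lm},\qquad m_0=\lceil A^2L\rceil,\qquad c_0=30R_{2m_0},\qquad
\Delta(m)=1+\kappa K^2+c_0\sqrt{L/m}.
\]
Thus $c_0$ is of order $AL$, and any quantity bounded by $CL$ is small compared with $c_0$. Also, $c_0\le C\sqrt{Lm}$ for $m\ge m_0$.

If $n<2m_0$, the theorem follows from Lemma \ref{l:conf} with horizontal lines. So assume $n\ge2m_0$. The block of depth $0$ is $[0,n]$. A block $I=[s,t]$ of length $m$ is cut at $r=\lfloor(s+t)/2\rfloor$ into blocks $I_1,I_2$ of lengths $m_1,m_2$. We stop at the last depth $d_0$ such that $n2^{-d_0}\ge m_0$. The blocks of that depth are the \emph{leaves}, and their lengths lie in $[m_0,2m_0]$. By \eqref{e:L},
\begin{equation}\label{e:sumDelta}
\sum_{d\le d_0}\Delta(n2^{-d})\le CL.
\end{equation}

A pair $(a,b)$ of lattice points is \emph{admissible} for $I$ if
\[
f(s)<a<g(s),\qquad f(t)<b<g(t),\qquad |b-a|\le20R_m .
\]
We then write $\xi=|b-a|/\sqrt m$. By \eqref{e:reg}, the chord satisfies $f\le\ell+K\sqrt m$ and $g\ge\ell-K\sqrt m$ on $I$, and its slope is at most $C/A$ in absolute value. Lemma \ref{l:conf} gives
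\begin{equation}\label{e:conf}
\P\Big(\sup_I|S-\ell|>K\sqrt m+2C_1\sqrt{xm}\ \Big|\ S(s)=a,\ S(t)=b\Big)\le2e^{-x},\qquad 1\le x\le L.
\end{equation}
For $x=L$ the threshold is at most $R_m$. The same bound holds under $\Q_{I,c}^{a,b}$ if $|c|$ is added to the threshold.

We may assume that the step law charges the whole lattice, so that every $w_I(a,b)$ is positive. Indeed, add geometric tails of ratio $\vartheta$ beyond the finite ends of the support, and normalize. The new law is log-concave, and the law of $S$ converges in total variation as $\vartheta\to0$. Besides log-concavity, we only use \eqref{e:saddle} for $m\le n$ and Lemma \ref{l:conf} for $m\le n$, $x\le L$. The latter is derived from a bound on finitely many free bridges. Both therefore persist for small $\vartheta$.

\paragraph{Notations for one block.}
Let $(a,b)$ be admissible for a block $I$ which is not a leaf. Translate the vertical axis so that $\ell(r)=0$. Let $\gamma$ be the centered Gaussian law of variance $\sigma^2=m_1m_2/m$, and let $Q_c$ be the law of $\omega(r)$ under $\Q_{I,c}^{a,b}$. Then $Q_c$ is proportional to $\Omega_c\,\gamma$, where
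\[
\Omega_c(v)=W_{I_1,c}(a,v)\,W_{I_2,c}(v,b)\,\indic\{f(r)+c<v<g(r)+c\}.
\]
Let $\cW$ be the set of lattice points $u$ of time $r$ with $|u|\le2R_m$, and let $\cS=\cW\cap(f(r),g(r))$. For $u\in\cS$, the pairs $(a,u)$ and $(u,b)$ are admissible for $I_1$ and $I_2$, because $m_i/m$ is close to $\frac12$ and $10+2<20/\sqrt2$. If $(a+h,b)$ is admissible, so is $(a+h,u)$. The parameter $\xi$ of these three pairs is at most
\[
\xi_u=\tfrac34\xi+2|u|/\sqrt m+1 .
\]
Define
\[
H=K\sqrt m+3c_0,\qquad
\eta(v)=\frac{\kappa}{\sqrt m}\Big(1+\xi+\frac{|v|\wedge2R_m}{\sqrt m}\Big)+\frac Lm,\qquad
\delta(v)=\Delta(m)+\kappa\Big(\xi^2+\frac{v^2}{m}\Big).
\]
The quantity $\eta$ measures the relative error of the Gaussian approximation, and $\delta$ is the shift that will pay for it. We have $\eta\le C\sqrt{L/m}\le C/A$ everywhere. Moreover, for $|v|\le2R_m+4c_0$,
\begin{equation}\label{e:sizes}
\eta(v)(H+|v|)\le C\delta(v),\qquad \delta(v)\le CL,\qquad \kappa H^2/m\le C\Delta(m).
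\end{equation}
Finally, for $\theta\in[0,1]$, let $p^\theta$ be the probability on $\cW$ proportional to
\[
p_{m_1}(u-a)^{1-\theta}\,p_{m_1}(u-a-h)^{\theta}\,p_{m_2}(b-u).
\]

The next lemma is purely Gaussian. It holds for any block and any real $a,b$.

\begin{lemma}\label{l:force}
\begin{enumerate}[label=(\roman*)]
\item If $e\ge0$, $a'\le a+e$ and $b'\le b+e$, then $\beta_{I,c}(a,b)\le\beta_{I,c+e}(a',b')$. The function $b\mapsto\beta_{I,c}(a,b)+b/m$ is nondecreasing.
\item We have $0\le\partial_c\mu_k\le k\,\partial_c\beta_{I,c}$.
\item Let $M\ge\sqrt m$. If $f+c\le\ell+M$ and $g+c\ge\ell-M$ on $I$, then
\[
|\mu_k(c)|\le CMk\,\partial_c\beta_{I,c}.
\]
\end{enumerate}
The time-reversed statements hold for $\beta^*$.
\end{lemma}

By (i), the function $\Omega_c$ is log-concave. By (iii) and \eqref{e:forcemean}, $|\beta_{I,c}|\le CM\partial_c\beta_{I,c}$. As $c$ increases, $\beta_{I,c}$ therefore grows at least exponentially while it is positive, and $|\beta_{I,c}|$ decays at least exponentially while it is negative. If the assumption of (iii) holds for all the shifts involved, we get
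\begin{equation}\label{e:absorb}
(1+e)\,\beta_{I,c}\le\beta_{I,\,c+CM|e|},\qquad |e|\le\tfrac12 .
\end{equation}

\begin{lemma}\label{l:test}
Let $\Xi$ be a Lipschitz function with $|\Xi'|\le C\eta$. There is $C'$ such that, if $c\ge0$ and $c'=c+C'\delta(0)\le3c_0$, then
\[
\int\Xi\,\d Q_c-\int\Xi\,\d\gamma\le m_1\big(\beta_{I,c'}(a,b)-\beta_{I,c}(a,b)\big).
\]
\end{lemma}

The \emph{rounding} of a real number $x$ is the random lattice point, among the two which surround $x$, whose mean is $x$.

\begin{lemma}\label{l:round}
For each $\theta$ there is an increasing Lipschitz bijection $T$ of $\R$ such that
\[
|T'(v)-1|\le C\eta(v),\qquad |T(v)-v|\le C\big(1+\eta(v)(\sqrt m+|v|)\big),
\]
with the following properties. Let $V\sim\gamma$, and let $U$ be the rounding of $T(V)$.
\begin{enumerate}[label=(\roman*)]
\item On $\cW$, the law of $U$ is proportional to $p^\theta$.
\item For $u\in\cW$, the conditional laws of $V$ given $U=u$ and given $U=u-h$ can be coupled so that the difference is almost surely $h(1+O(\eta(u)))$.
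\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:main}
There are positive constants $C_3,C_4,C_5,\lambda$, depending only on $\L$, such that the following holds. Let $\Gamma_{d_0}=2c_0$, $\Gamma_d=\Gamma_{d+1}+C_4\Delta(n2^{-d})$ and
\[
\epsilon_d(\xi,c)=C_5^{\,d_0-d}\Big(n^2\exp\{\lambda(\Gamma_d+C_3\kappa\xi^2-c)\}+e^{-L/4}\Big).
\]
Let $(a,b)$ be admissible for a block $I$ of depth $d$.
\begin{enumerate}[label=(\roman*)]
\item If $(a+h,b)$ is admissible and $a\ge f(s)+c_0$, then
\[
\alpha_I(a,b)\le\beta_{I,c}(a,b)+\epsilon_d(\xi,c),\qquad0\le c\le3c_0.
\]
The time-reversed statement holds for $\alpha^*$ and $\beta^*$.
\item If $I$ is not a leaf, then for every $u\in\cW$,
\[
\P\big(S(r)\ge u\mid S(s)=a,\ S(t)=b\big)\le Q_{5c_0/2}\big([u-C\delta(u),\infty)\big)+e^{-\lambda L/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t:general}]
We sample $S$ and $B$ at the cutting points, one depth after the other. Given the values already sampled, $S(r)$ and $B(r)$ are the quantiles of their respective conditional laws at a common uniform variable. The leaves are then filled in with the correct conditional laws.

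Consider a block on which $S$ has admissible endpoints $(a,b)$ and $B$ has endpoints $(a',b')$. Let
\[
M=\max(3c_0,|a-a'|,|b-b'|),
\]
and let $\omega$ have law $\Q^{a,b}_{I,5c_0/2}$. At the integers of $I$, the path $\omega-M$ is below $g-c_0/2$. Between integers it is a free Brownian bridge. By \eqref{e:reg}, it is therefore below $g$ on all of $I$ with probability at least $1-e^{-L}$. Conditioned on this event, $\omega-M$ is a conditioned Brownian bridge whose endpoints and barriers are all at most those of $B$, so it is dominated by $B$. With Lemma \ref{l:main}(ii), the conditional laws thus satisfy
\[
\P(S(r)\ge u)\le\P\big(B(r)\ge u-M-C\delta(u)\big)+2e^{-\lambda L/2},\qquad u\in\cW.
\]
The same argument applies to $(-S,-B)$. Summing over $u\in\cW$ and using \eqref{e:conf}, we see that the quantile coupling gives
\begin{equation}\label{e:onestep}
S(r)\in\cS\quad\text{and}\quad|S(r)-B(r)|\le M+C\delta(S(r)),
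\end{equation}
except with probability $Cne^{-\lambda L/2}$.

The pair $(0,y)$ is admissible for $[0,n]$. Hence \eqref{e:onestep} holds for all blocks, except with probability $Cn^2e^{-\lambda L/2}$. On this event, the error at a cutting point is at most $3c_0+C\sum_d\delta_d$. The sum is along a branch of nested blocks, and
\[
\delta_d=\Delta(m)+\kappa(\xi_d^2+\zeta_d^2),\qquad\zeta_d=|S(r)-\ell(r)|/\sqrt m
\]
refer to the block of depth $d$ in that branch.

We have $\xi_0\le K$ and $\xi_{d+1}\le\frac34\xi_d+2\zeta_d$, so $\sum\xi_d^2\le C(K^2+\sum\zeta_d^2)$. By \eqref{e:conf}, given the previous depths and admissible endpoints, the mean of $e^{\zeta_d^2/C}\indic\{S(r)\in\cS\}$ is at most $e^{CK^2}$. By Markov's inequality, after discarding an event of probability $ne^{-L}$, every branch satisfies $\sum\zeta_d^2\le C(K^2\log n+L)$. Then $\sum\delta_d\le CL$ by \eqref{e:L} and \eqref{e:sumDelta}, and the error at all cutting points is at most $4c_0$.

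On a leaf, the four endpoint values of $S$ and $B$ are now within $Cc_0$ of each other. Lemma \ref{l:conf} with horizontal lines bounds $|S-B|$ by $Cc_0$ on the leaf, except with probability $4e^{-L}$. Since $c_0\le CAL$ and $L\ge D\log n$, the theorem follows for $D$ large.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:conf}]
Let $v$ be the slope of $\ell$, and let $z$ be a lattice point of time $m$ nearest to $mv$. Tilt the steps exponentially so that their mean is $v$. This does not change the bridges. By the local limit theorem, uniformly in $|v|\le\epsilon_0$, the first $\lceil m/2\rceil$ steps of the bridge with displacement $z$ have a bounded density with respect to the free tilted walk. The same is true of its last $\lceil m/2\rceil$ steps.

By the maximal form of Bernstein's inequality, this bridge stays within $\varrho=C(\sqrt{xm}+x)$ of its chord with probability at least $1-e^{-x}/4$. We only use the weaker bound $1-e^{-x}/2$.

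Remove the upper barrier and raise the endpoints, so that the displacement becomes $z$ and the chord lies between $\ell+\varrho+h$ and $\ell+\varrho+4h$. This increases the path stochastically. The conditioning event now contains the event above. Hence the path exceeds $\ell+2\varrho+4h$ with conditional probability at most $e^{-x}$. The Brownian case is the same.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:force}]
Subtract the chord. We then deal with a Gaussian bridge $(Y_k)_{0\le k\le m}$ from $0$ to $0$, conditioned on $F_k<Y_k<G_k$ for $0<k<m$, where $F=f+c-\ell$ and $G=g+c-\ell$. Also $\mu_k=\E[Y_k]$.

(i) Replacing $(a,b,c)$ by $(a',b',c+e)$ raises $F$ and $G$, hence raises $\mu_1$. The quantity $\beta_{I,c}+(b-a)/m$ is the mean of the first step of $\omega$, which increases with $b$.

(ii) Put $\bar Y_k=(Y_{k-1}+Y_{k+1})/2$. Given the other coordinates, $Y_k-\bar Y_k$ is a centered Gaussian variable of variance $\frac12$, conditioned to lie in $(F_k-\bar Y_k,G_k-\bar Y_k)$. The path $Y-c$ has fixed barriers and endpoints $-c$, so it decreases stochastically with $c$. Therefore $2\mu_k-\mu_{k-1}-\mu_{k+1}$ increases with $c$. This means that $k\mapsto\partial_c\mu_k$ is concave. It is nonnegative and vanishes at $0$, which gives (ii).

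(iii) By symmetry it is enough to bound $\mu_k$ from above. Let $\mu^+_k(F)$ be the mean when the upper barrier is removed. The conditional law just described shows that $\mu_k^+$ is concave in $k$. Hence $\mu_k\le\mu_k^+(F)\le k\mu_1^+(F)$. With $\varrho=M+3\sqrt m$, we shall prove
\begin{equation}\label{e:two}
\mu_1^+(F-\varrho)\le\tfrac12\mu_1^+(F),\qquad
\mu_1^+(F)-\mu_1^+(F-\varrho)\le\varrho\,\partial_c\mu_1 .
\end{equation}
Together they give $\mu_1^+(F)\le8M\partial_c\mu_1$, which is (iii).

\emph{First inequality.} Let $F'=F-M-2\sqrt m\le-2\sqrt m$. For $z\ge0$, let $\psi(z)$ be the probability that the free Gaussian bridge from $z$ to $0$ stays above $F'$. Decompose the complement according to the last time $k$ at which the constraint fails, and the position $x\le F'_k$ at that time. This gives
\[
1-\psi(z)=\int e^{-q_{k,x}(z)}\,\nu(\d k,\d x),\qquad q_{k,x}(z)=\frac{(z(1-k/m)-x)^2}{2k(1-k/m)},
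\]
where the positive measure $\nu$ does not depend on $z$. We have $q'\ge2\sqrt m/k\ge2/\sqrt m$ and $q''\le1/k\le(q')^2/4$. Consequently
\[
\psi'=\int q'e^{-q}\,\d\nu\ge0,\qquad\psi''=\int\big(q''-(q')^2\big)e^{-q}\,\d\nu\le-\psi'/\sqrt m .
\]
It follows that $(\log\psi)'(\sqrt m)\le e^{-1}(\log\psi)'(0)$. By \eqref{e:forcemean} and monotonicity, the left side is at least $\mu_1^+(F-\varrho)$, and $(\log\psi)'(0)\le\mu_1^+(F)$.

\emph{Second inequality.} Consider the diffusion
\[
\d Y_k=(Y_{k-1}-2Y_k+Y_{k+1})\,\d\tau+\sqrt2\,\d N_k,\qquad 0<k<m,\qquad Y_0=Y_m=0,
\]
with normal reflection on the boundary of a product of intervals \cite{Tan}. Here the $N_k$ are independent Brownian motions. The conditioned Gaussian bridge is invariant. Two solutions driven by the same noise approach each other exponentially fast, so the means converge to the stationary means.

We use the following comparison principle. Let $Z$ be a linear combination of such solutions in which the noise cancels, minus a nonnegative constant. Suppose that $Z(0)\le0$, and that no reflection term increases $Z_k$ at a time when $Z_k>0$. Then $Z\le0$ at all times, because $\sum_k(Z_k^+)^2$ is nonincreasing.

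Fix $e>0$. With the same noise, let $Y,Y^e,X,X'$ be reflected in
\[
[F,G],\qquad[F+e,G+e],\qquad[F,\infty),\qquad[F-\varrho,\infty),
\]
starting from $Y=Y^e-e=X=X'$. The principle first gives $Y\le X$ and $X-X'\le\varrho$. Now put
\[
Z=\frac e\varrho(X-X')-(Y^e-Y).
\]
A reflection term can increase $Z_k$ only when $X_k=F_k$, or $Y_k=F_k$, or $Y_k^e=G_k+e$. The first case implies the second, since $Y\le X$. In the second and third cases $Y_k^e-Y_k\ge e$, so $Z_k\le0$. Hence $Z\le0$ at all times. Take expectations, let $\tau\to\infty$, divide by $e$ and let $e\to0$. This proves \eqref{e:two}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:test}]
Write $J(c)=\int\Xi\,\d Q_c-\int\Xi\,\d\gamma$, $\beta_c=\beta_{I,c}(a,b)$ and $\mu=\mu_{m_1}(c)$. We first show that
\begin{equation}\label{e:J}
J(c)\le C\delta(0)\,m_1\,\partial_c\beta_c,\qquad0\le c\le3c_0 .
\end{equation}

Let $Z\sim\gamma$, and let $\Theta$ be the increasing map which sends $\gamma$ to $Q_c$. Since $\Omega_c$ is log-concave, $0\le\Theta'\le1$ by Caffarelli's contraction theorem \cite{Caf}. So $N(v)=v-\Theta(v)$ is nondecreasing, and the Gaussian Poincar\'e inequality gives
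\[
\E[N'(Z)]\le1-\E[\Theta'(Z)^2]\le1-\Var(Q_c)/\sigma^2 .
\]
Raise the barriers by $e$ times the tent function equal to $0$ at $s,t$ and to $1$ at $r$. This replaces $\Omega_c$ by $\Omega_c(\cdot-e)$, and the derivative of the mean at $e=0$ is $1-\Var(Q_c)/\sigma^2$. Raising the barriers by the constant $e$ has a larger effect. Hence $\E[N'(Z)]\le\partial_c\mu$. By Lemma \ref{l:force}(ii) and (iii),
\[
|\mu|+\sigma\E[N'(Z)]\le CHm_1\partial_c\beta_c .
\]
The left side is also at most $CH$, by Lemma \ref{l:conf}.

For $v\ge0$, the quantity $\E[1+Z/\sigma;\,Z>v]$ is at most $C\sigma$ times the density of $\gamma$ at $v$. By Fubini's theorem,
\[
\E\big[(1+|Z|/\sigma)\,|N(Z)-N(0)|\big]\le C\sigma\E[N'(Z)].
\]
As $\E[N(Z)]=-\mu$, we also have $|N(0)|\le|\mu|+C\sigma\E[N'(Z)]$. Using $|\Theta(v)|\le|v|+|N(0)|$ and $\eta(v)\le\eta(0)+\kappa|v|/m$, we obtain
\[
J(c)\le C\,\E\Big[|N(Z)|\Big(\eta(0)+\kappa\frac{|Z|+|N(0)|}{m}\Big)\Big]\le C\Big(\eta(0)+\frac{\kappa H}{m}\Big)Hm_1\partial_c\beta_c .
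\]
With \eqref{e:sizes}, this is \eqref{e:J}.

For $A$ large, $\Xi$ is $\frac12$-Lipschitz. Since $Q_c$ increases stochastically with $c$, we have $|J'|\le\frac12\partial_c\mu\le\frac12m_1\partial_c\beta_c$. For every $c''\in[c,c']$, it follows that
\[
J(c)\le J(c'')+\tfrac12m_1(\beta_{c'}-\beta_c).
\]
Average over $c''$ and use \eqref{e:J}, with $C'$ equal to twice its constant.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:round}]
Write $p=p^\theta$, extended by the same formula to three more lattice points on each side of $\cW$. Let $\nabla$ denote the lattice difference quotient. By \eqref{e:saddle},
\[
-\nabla^2\log p(u)=\sigma^{-2}(1+O(\eta(u))).
\]
Also $\nabla\log p(u)=O(1/m)$ for $|u|\le h$, since the slopes of the two halves then agree up to $O(1/m)$. In particular $|\nabla\log p|\le C\sqrt{L/m}$ and $|\nabla^2p|\le C(L/m)p$.

Interpolate $-\log p$ linearly and average it over intervals of length $h$. Continue the result to $\R$ as a $C^1$ function $G$ with $G''=\sigma^{-2}$ outside. Then $G''(x)=\sigma^{-2}(1+O(\eta(x)))$, and the minimum of $G$ is at a point $x_0=O(1)$.

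Next solve
\[
\tfrac16\big(q(u-h)+4q(u)+q(u+h)\big)=p(u)
\]
at the inner points of the enlarged window, with $q=p$ at its two ends. The system is strictly diagonally dominant for the norm $\max|\cdot|/p$. Therefore $q=p\,(1+O(L/m))$. Interpolate $q$ linearly, and put $q=e^{-G}$ outside. We get
\begin{equation}\label{e:q}
q=e^{-G}\,(1+O(L/m))\quad\text{on }\R .
\end{equation}
Let $T$ be the increasing map from $\gamma$ to the law with density proportional to $q$. The linear system is exactly statement (i).

Let $\mathsf h$ be the hazard rate of $\gamma$. For $v\ge-\sigma$, $\mathsf h(v)$ is of order $(\sigma+|v|)/\sigma^2$, and $|\mathsf h'|\le\sigma^{-2}$. For $x\ge x_0$ and $z\ge0$,
\[
G(x+z)-G(x)=\big(1+O(\eta(x+z))\big)\frac{(x-x_0)z+z^2/2}{\sigma^2}.
\]
Here $\eta(x+z)\le\eta(x)(1+z/\sqrt m)$, and $\eta$ is uniformly small. Integrating $q(x+z)/q(x)$ over $z$, we find that the hazard rate of $T(V)$ at $x$ is $(1+O(\eta(x)))\,\mathsf h(x-x_0)$. The symmetric estimate holds to the left of $x_0$. Comparing the two at $x_0$, each side has mass $\frac12+O(\eta(0))$. So $v_0=T^{-1}(x_0)$ is $O(\eta(0)\sigma)$.

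For $v\ge v_0$, equality of the tails now reads
\[
\int_{v_0}^v\mathsf h=\big(1+O(\eta(T(v)))\big)\int_0^{T(v)-x_0}\mathsf h,\qquad
T'(v)=\big(1+O(\eta(T(v)))\big)\frac{\mathsf h(v)}{\mathsf h(T(v)-x_0)} .
\]
The first identity gives $|T(v)-x_0-v|\le C\eta(v)(\sigma+|v|)$. The second then gives the bound on $T'$. The case $v\le v_0$ is symmetric.

Given $U=u$, the variable $T(V)-u$ has a density proportional to $(h-|z|)\,q(u+z)$ on $[-h,h]$. By \eqref{e:q}, this is comparable to the triangular density. It changes by a factor $1+O(L/m)$ when $u$ is replaced by $u-h$. The quantiles therefore move by $O(L/m)$. Applying $T^{-1}$ gives (ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:main}]
We argue by descending induction on $d$. We only treat the left endpoint, since the right one follows by time reversal. Under the assumptions of (i), we prove along the way the crude bound
\begin{equation}\label{e:crude}
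\alpha_I(a,b)\le2(d_0-d+1).
\end{equation}
By \eqref{e:forcemean} and Lemma \ref{l:conf}, $|\beta_{I,c}|\le C(K\sqrt m+c_0)\le Cn$. So \eqref{e:crude} implies (i) when $c\le\Gamma_d$, because then $\epsilon_d\ge n^2$.

\medskip\noindent\emph{Step 1: the leaves.}
Since $a\ge f(s)+c_0$, the lower barrier is below $\ell-9R_m$ on $I$. Let $\bar w$ be $w_I$ with this barrier removed. By Lemma \ref{l:conf} and monotonicity,
\[
w_I(a,b)\ge(1-e^{-L})\,\bar w(a,b)\ge(1-e^{-L})\,\bar w(a+h,b)\ge(1-e^{-L})\,w_I(a+h,b).
\]
Hence $\alpha_I\le Ce^{-L}$. For $c\ge2c_0$ we have $g+c\ge\ell+R_m$. Removing the lower barrier decreases $\mu_1$, and leaves a conditioning event of probability at least $1-e^{-2L}$. By the Cauchy--Schwarz inequality, $\beta_{I,c}\ge-Ce^{-L}$. This proves (i) and \eqref{e:crude} for $d=d_0$.

\medskip
From now on $d<d_0$, and (i) and \eqref{e:crude} are known at depth $d+1$. Take $\theta\in[0,1]$ if $(a+h,b)$ is admissible, and $\theta=0$ otherwise. Let $U_\theta$ have the law $\mathsf p$ on $\cS$ proportional to
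\[
p^\theta(u)\,w_{I_1}(a,u)^{1-\theta}\,w_{I_1}(a+h,u)^{\theta}\,w_{I_2}(u,b),
\]
and let $\mathcal Z(\theta)$ be the sum of these weights. Thus $U_0$ and $U_1$ are the midpoints of the conditioned walks with endpoints $(a,b)$ and $(a+h,b)$, further conditioned to lie in $\cW$. By total positivity, $U_\theta$ increases stochastically with $\theta$. So \eqref{e:conf} gives
\begin{equation}\label{e:tail}
\P\big(|U_\theta|>K\sqrt m+2C_1\sqrt{xm}+h\big)\le Ce^{-x},\qquad1\le x\le L .
\end{equation}

Fix $c_1\in[\frac32c_0,3c_0]$. Let $V$ have law $Q_{c_1}$, let $U$ be the rounding of $T(V)$, and let $\mathsf q$ be the law of $U$. Its support consists of consecutive lattice points. Couple $U_\theta$ and $U$ by their quantiles. For a large constant $C_2$ and $u\in\cW$, put
\[
c(u)=c_1-C_2\delta(u),\qquad\epsilon(u)=\epsilon_{d+1}(\xi_u,c(u)).
\]
By \eqref{e:sizes}, $c(u)\ge c_0$ for $A$ large.

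\medskip\noindent\emph{Step 2: a likelihood ratio.}
We have $f(r)+c_1<V<g(r)+c_1$. Also, $U=u\in\cW$ forces $|V-u|\le C\delta(u)\le CL$. Since $T$ is increasing, two facts follow. If $u\in\cW$ and $u<f(r)+c_0$, then $\P(U\le u)=0$. If $u\in\cS$, then $\P(U>u)>0$.

Let $\cS'=\{u\in\cS:\mathsf q(u)>0\}$, and let $\rho=\mathsf p/\mathsf q$ on $\cS'$. We claim that
\begin{equation}\label{e:ratio}
\rho(u)\le e^{2h\epsilon(u)}\rho(u-h)\qquad\text{if }u-h,\,u\in\cS'.
\end{equation}
Put $\mathsf b_c(v)=\beta^*_{I_1,c}(a,v)+\beta_{I_2,c}(v,b)$. This is $(\log\Omega_c)'(v)$ wherever $\Omega_c>0$. Since $u-h\ge f(r)+c_0$, the induction hypothesis applies at time $r$ to both halves. Moreover, $\beta^*_{I_1,c}$ decreases when $a$ is replaced by $a+h$. We get
\[
\frac1h\log\frac{(\mathsf p/p^\theta)(u)}{(\mathsf p/p^\theta)(u-h)}\le\mathsf b_{c(u)}(u-h)+2\epsilon(u).
\]

By Lemma \ref{l:round}(i), $\mathsf q/p^\theta$ is proportional to the conditional mean of $\Omega_{c_1}(V)$ given $U$, computed for $V\sim\gamma$. Use the coupling $(V^-,V^+)$ of Lemma \ref{l:round}(ii), in which $V^+-V^-=h(1+e)$ with $|e|\le C\eta(u)$. Both points are within $C\delta(u)$ of $u-h$, so both are below $g(r)+c_1$. By Lemma \ref{l:force}(i),
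\[
\Omega_{c_1}(V^+)\ge\Omega_{c_1}(V^-)\exp\big\{h(1+e)\,\mathsf b_{c_1-C\delta(u)}(u-h)\big\}.
\]
Apply \eqref{e:absorb} with $M=H$ to each of the two terms of $\mathsf b$. As $\eta(u)H\le C\delta(u)$, for $C_2$ large we have
\[
(1+e)^{-1}\,\mathsf b_{c(u)}(u-h)\le\mathsf b_{c_1-C\delta(u)}(u-h).
\]
So the ratio of the values of $\mathsf q/p^\theta$ at $u$ and at $u-h$ is at least $\exp\{h\,\mathsf b_{c(u)}(u-h)\}$. This proves \eqref{e:ratio}.

\medskip\noindent\emph{Step 3: domination of the midpoint.}
We show that
\begin{equation}\label{e:dom}
\E[(U_\theta-U)^+]\le Cm\big(\E[\epsilon(U_\theta)]+e^{-L}\big).
\end{equation}
The left side is the supremum of $\E[\Phi(U_\theta)]$ over the nondecreasing $1$-Lipschitz functions $\Phi$ with $\E[\Phi(U)]=0$. For such a function, let $J(u)=\E[\Phi(U);U\ge u]$. We first check that
\begin{equation}\label{e:kernel}
0\le J(u)\le\Cov(U,\indic_{U\ge u})\le Cm\,\mathsf q(u),\qquad u\in\cW.
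\end{equation}

Only the last inequality needs a proof. The variable $Y=T(V)$ is the image of $\gamma$ under the increasing $2$-Lipschitz map $T\circ\Theta$, with $\Theta$ as in the proof of Lemma \ref{l:test}. Hence $\Cov(Y,\indic_{Y>x})$ is at most $4\sigma^2$ times the density of $Y$ at $x$. For $x\in[u,u+h/2]$, since $\E[U|Y]=Y$,
\[
\Cov(U,\indic_{U\ge u})=\Cov(Y,\indic_{Y>x})+\E\big[U-\E U;\ U\ge u,\ Y\le x\big].
\]
The last term is at most $2(|u-\E U|+h)\,\mathsf q(u)\le Cm\,\mathsf q(u)$. Average over $x$, and use $\P(u\le Y\le u+h/2)\le2\mathsf q(u)$. This gives \eqref{e:kernel}.

The points of $\cS\setminus\cS'$ lie below the support of $\mathsf q$, so $\Phi\le0$ there. If $\cS'$ is empty we are done. Otherwise let $u_1=\min\cS'$. Summation by parts gives
\[
\E[\Phi(U_\theta)]\le\sum_{u\in\cS'}\rho(u)\big(J(u)-J(u+h)\big)\le\rho(u_1)J(u_1)+\sum_{u\in\cS',\,u>u_1}\big(\rho(u)-\rho(u-h)\big)J(u).
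\]
By \eqref{e:ratio}, $\rho(u)-\rho(u-h)\le2h\epsilon(u)\rho(u)$. So the last sum is at most $Cm\E[\epsilon(U_\theta)]$, by \eqref{e:kernel}. If $u_1>\min\cW$, then $U\ge u_1$ almost surely and $J(u_1)=0$. If $u_1=\min\cW$, then $\rho(u_1)J(u_1)\le Cm\,\mathsf p(u_1)\le Cme^{-L}$ by \eqref{e:tail}. This proves \eqref{e:dom}.

\medskip\noindent\emph{Step 4: the force on $I$.}
Assume the hypotheses of (i). Let $\chi=h^{-1}\partial_\theta\log p^\theta$. It is centered under $p^\theta$, and \eqref{e:saddle} gives $m_1\nabla\chi(u)=1+O(\eta(u))$. Interpolate $\chi$ linearly, and extend it beyond $\cW$ with slope $1/m_1$. By total positivity, the function
\[
\phi(u)=\alpha_{I_1}(a,u)+\chi(u)
\]
is nondecreasing on $\cS$. By \eqref{e:conf}, $\mathcal Z(0)$ and $\mathcal Z(1)$ equal $w_I(a,b)$ and $w_I(a+h,b)$ up to factors $1+O(e^{-L})$. Differentiating $\log\mathcal Z$, we obtain
\begin{equation}\label{e:interp}
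\alpha_I(a,b)=\int_0^1\E[\phi(U_\theta)]\,\d\theta+O(e^{-L}).
\end{equation}
Since $|\chi|\le1$ on $\cW$, this proves \eqref{e:crude}.

Write $\beta^1_c(v)=\beta_{I_1,c}(a,v)$. Let $u^*=\max\cS$ and $U'=U_\theta\vee(U\wedge u^*)\in\cS$. By the induction hypothesis,
\[
\phi(U_\theta)\le\phi(U')\le\beta^1_{c(U')}(U')+\chi(U')+\epsilon(U').
\]
We claim that, on the event $\{|V|\le R_m+c_1\}$,
\begin{equation}\label{e:point}
\beta^1_{c(U')}(U')+\chi(U')\le\beta^1_{c_1}(V)+\chi(U)+2(U_\theta-U)^+/m_1 .
\end{equation}

Suppose first that $U<U'$. Then $U'=U_\theta$ and $T(V)\le U'$, so $V\le U'+C\delta(U')$. For $C_2$ large, \eqref{e:point} follows from Lemma \ref{l:force}(i) and the bound on the slope of $\chi$.

Suppose now that $U\ge U'$. Then $U-U'=(U-u^*)^+\le4c_0$, because $V\le\min(g(r),R_m)+c_1$. In particular $\delta(U)\le C\delta(U')$. Put $v=U'+m_1(\chi(U)-\chi(U'))\ge U'$. The second statement of Lemma \ref{l:force}(i) gives
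\[
\beta^1_{c(U')}(U')+\chi(U')\le\beta^1_{c(U')}(v)+\chi(U).
\]
Moreover $|v-U|\le C\sqrt{L/m}\,c_0\le C\Delta(m)$, so $V\le v+C\delta(U')$. The first statement of Lemma \ref{l:force}(i) then gives \eqref{e:point}.

The complementary event has probability at most $2e^{-L}$. We always have $\phi\le Cn$ by \eqref{e:crude}, and $|\beta^1_{c_1}(V)|+|\chi(U)|\le C(n+|V|)$. So this event contributes $O(ne^{-L/2})$ to the expectations. With \eqref{e:dom}, we get
\begin{equation}\label{e:phi}
\E[\phi(U_\theta)]\le\E\big[\beta^1_{c_1}(V)+\chi(U)\big]+C\,\E\big[\epsilon(U_\theta)+\epsilon(U')\big]+Cne^{-L/2}.
\end{equation}

Let $\Xi(v)=m_1\chi(T(v))-v$. Since $\chi$ is affine between lattice points, $\E[\chi(U)|V]=(V+\Xi(V))/m_1$. By \eqref{e:forcemean}, conditioning on the midpoint gives $\beta_{I,c_1}(a,b)=\E[\beta^1_{c_1}(V)+V/m_1]$. The first term on the right of \eqref{e:phi} is therefore
\[
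\beta_{I,c_1}(a,b)+\frac1{m_1}\int\Xi\,\d Q_{c_1}.
\]
By Lemma \ref{l:round}, $|\Xi'|\le C\eta$. Also $\int\Xi\,\d\gamma=O(ne^{-L/2})$, because $\chi$ is centered under $p^\theta$ and, for $V\sim\gamma$, the rounding leaves $\cW$ with probability $O(e^{-L})$.

Let $c\in(\Gamma_d,3c_0]$, and choose $c_1=c-C'\delta(0)\ge\frac32c_0$, with $C'$ from Lemma \ref{l:test}. That lemma yields
\begin{equation}\label{e:phi2}
\E[\phi(U_\theta)]\le\beta_{I,c}(a,b)+C\,\E\big[\epsilon(U_\theta)+\epsilon(U')\big]+Cne^{-L/2}.
\end{equation}

\medskip\noindent\emph{Step 5: the constants.}
Up to now, no constant depends on $C_3,C_4,C_5$ or $\lambda$. Since $\xi_u^2\le\frac34\xi^2+C(1+u^2/m)$, we have
\[
C_3\kappa\xi_u^2-c(u)\le\big(\tfrac34C_3+C_2+C'\big)\kappa\xi^2-c+C(1+C_3)\big(\Delta(m)+\kappa u^2/m\big).
\]
Take $C_3=4(C_2+C')$, so that the coefficient of $\kappa\xi^2$ is $C_3$.

The variables $U_\theta$ and $U'$ belong to $\cW$, and $U'$ lies between $U_\theta$ and $U$. By \eqref{e:tail} and \eqref{e:conf}, each of them exceeds $C(H+\sqrt{xm})$ in absolute value with probability at most $Ce^{-x}$, for every $x\ge1$. For $\lambda\le\frac14$ small enough, and $u$ equal to either variable, \eqref{e:sizes} gives
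\[
\E\exp\{\lambda C(1+C_3)\kappa u^2/m\}\le C\exp\{\lambda C\Delta(m)\}.
\]
If $C_4$ and $C_5$ are large, the error terms in \eqref{e:interp} and \eqref{e:phi2} thus add up to at most $\epsilon_d(\xi,c)$. This proves (i).

For (ii), take $\theta=0$ and $c_1=\frac52c_0$. By \eqref{e:sumDelta} and \eqref{e:sizes}, for $u\in\cW$ and $A$ large,
\[
\Gamma_{d+1}+C_3\kappa\xi_u^2-c(u)\le CL-\tfrac12c_0\le-L .
\]
As $d_0\le\log_2n$, it follows that $\epsilon(u)\le n^Ce^{-\lambda L}$. Then \eqref{e:dom} gives $\P(U_0>U)\le n^Ce^{-\lambda L}$. The event $\{U\ge u\}$ implies $V\ge u-C\delta(u)$. Finally, the law of $U_0$ is within $2e^{-L}$ of that of $S(r)$ in total variation. This proves (ii) for $D$ large.
\end{proof}

\subsection{Proof of Theorem \ref{t:holder} and Corollary \ref{c:FM}}

The barriers satisfy \eqref{e:reg}. Apply Theorem \ref{t:general} with $L=C(K^2\log n+x)$. For $C$ large, \eqref{e:L} holds and the exceptional probability is at most $e^{-x}$. This proves Theorem \ref{t:holder}. With $x=\log n$, a $1$-Lipschitz function $F$ with $|F|\le1$ satisfies
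\[
\int F\d\mu_n-\int F\d\nu_n\le CK^2\frac{\log n}{\sqrt n}+\frac2n ,
\]
which gives the corollary.\qed

\subsection{Proof of Theorem \ref{t:rough}}

Put $\psi(m)=\sqrt{xm}+x$ for $m\ge1$, and $\psi(0)=0$. This function is subadditive. We show that one regular trajectory forces both conditioned paths to be regular. This allows us to replace the barriers by regular ones.

\begin{lemma}\label{l:modulus}
Under the assumptions of Theorem \ref{t:rough}, there is $C_6\ge1$, depending only on $\L$, such that each of the paths $\omega=S$ and $\omega=B$ satisfies, with probability at least $1-e^{-x}/3$,
\begin{equation}\label{e:modulus}
|\omega(k)-\omega(l)|\le C_6\,\psi(|k-l|)\qquad\text{for all integers }0\le k,l\le n .
\end{equation}
\end{lemma}

\begin{proof}
Let $M(m)$ be the maximum of $|\omega(k)-\omega(l)|$ over the integers with $|k-l|\le m$. Let $m\le16n$ be a power of $16$, and let $k$ be an integer in $[0,n]$. Let $J$ be one of the two intervals of length $16m$ having $k$ as an end, intersected with $[0,n]$. Call $k'$ its other end.

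If the interval has not been truncated, let $\ell$ be the line through
\[
(k,\ \omega(k)\vee\pi(k))\quad\text{and}\quad(k',\ \omega(k')\vee\pi(k)),
\]
raised by $\psi(16m)$. Its slope is at most $M(16m)/(16m)$ in absolute value. If the interval has been truncated, then $\omega(k')=\pi(k')$, and we let $\ell$ be the constant $\omega(k)\vee\pi(k)+\psi(16m)$.

In both cases $\ell$ depends only on $\omega(k)$ and $\omega(k')$, and lies above these two values. By \eqref{e:levy} it lies above $\pi$ on $J$, hence above $f$. Condition on the two values, apply Lemma \ref{l:conf} with $Cx$ in place of $x$, and take a union bound. With probability at least $1-e^{-x}/3$, we have $\omega\le\ell+C\psi(m)$ on $J$ for all the choices in which the slope is at most $\epsilon_0$, and the symmetric lower bounds hold as well.

On this event, suppose that $16m>n$ or that $M(16m)\le16m\epsilon_0$. For $|k-l|\le m$, we then have
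\[
(\omega(l)-\pi(l))^\pm\le(\omega(k)-\pi(k))^\pm+\tfrac1{16}M(16m)\indic_{16m\le n}+C\psi(m).
\]
Exchanging $k$ and $l$, and adding the bounds for the positive and negative parts, we get
\[
M(m)\le\tfrac18M(16m)\indic_{16m\le n}+C\psi(m).
\]
Since $\psi(16m)\le4\psi(m)$, a descending induction gives $M(m)\le2C\psi(m)$. The slope condition holds at each step as long as $m\ge C'x$, for a suitable $C'$. For $m<C'x$, and for $m$ which is not a power of $16$, we use that $M$ is nondecreasing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rough}]
At integer times, replace the barriers by
\[
\tilde f(k)=\max_{0\le l\le n}\big(f(l)-C_6\psi(|k-l|)\big),\qquad
\tilde g(k)=\min_{0\le l\le n}\big(g(l)+C_6\psi(|k-l|)\big),
\]
and leave them unchanged elsewhere. Then $\tilde f\ge f$ and $\tilde g\le g$. A path which lies between $f$ and $g$ and satisfies \eqref{e:modulus} also lies between $\tilde f$ and $\tilde g$. This applies to $\pi$, so $(\tilde f,\tilde g)$ is a corridor. By Lemma \ref{l:modulus}, passing to this corridor changes each of the laws of $S$ and $B$ by at most $e^{-x}/3$ in total variation.

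Put $K=C\sqrt x$ and $L=C'x(1+\kappa\log n)$, with $C$ large and then $C'$ large. By the subadditivity of $\psi$ and the assumption on the barriers between integers, $(\tilde f,\tilde g)$ satisfies \eqref{e:reg}. Condition \eqref{e:levy} gives $|y|\le K\sqrt{n\vee L}$, and \eqref{e:L} holds because $x\ge\log n$. Theorem \ref{t:general} provides a coupling with error $CL$, outside an event of probability $e^{-x}/3$. Gluing it with the two total variation couplings completes the proof.
\end{proof}

\end{document}
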